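# Repairing Covariate Adjustment in Causal Diagrams: Criteria and Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

When a set of covariates fails the adjustment criterion, one would like to know which edges of the causal diagram must be absent for it to succeed. We call such an edge set a *repair*, and we characterize repairs by a criterion that is checked one edge at a time. For repairs that leave the causal paths intact, the criterion yields two algorithms for arbitrary acyclic diagrams and covariate sets: (1) a cheapest repair is found by a single minimum cut; and (2) all minimal repairs are listed with polynomial delay. We also determine how these results break down. If causal paths may be broken, the first problem is polynomial, NP-hard but fixed-parameter tractable, or W[1]-hard, depending on the position of the covariates relative to the mediators. If further edges are declared certain, the second problem has no output-polynomial algorithm unless P = NP, even for two pre-treatment covariates.

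## 1 Introduction and Motivation

The reader of an observational study can rarely choose its covariates. Suppose that a published analysis of the effect of statin use ($x$) on dementia ($y$) adjusts for influenza vaccination ($z$). A critic points out that high cholesterol ($a$) and frailty ($b$) both lead to doctor visits ($c$), where vaccinations are given. The critic's diagram is

$$x\leftarrow a\rightarrow c\leftarrow b\rightarrow y,\qquad c\rightarrow \boxed{z},\qquad x\rightarrow y .$$

Adjusting for $z$ opens the path through $c$. To defend the estimate on graphical grounds, its authors must argue that some of the critic's edges do not exist. Which edges would suffice, and which choice assumes the least?

Textor and Liśkiewicz [13] proposed to diagnose a failed adjustment by marking all edges on open biasing paths. One might expect the marked subdiagram to contain the answer, but it does not. In our example, deleting $c\to z$ removes the bias, although this edge lies on no path between $x$ and $y$. Conversely, in

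$$x\leftarrow a\rightarrow c\leftarrow u\rightarrow d\leftarrow b\rightarrow y,\qquad c\rightarrow\boxed{z}\leftarrow d,$$

both edges at $u$ are marked, yet they never matter. A subdiagram is biased exactly when it contains the other six edges.

The difficulty is that a deletion does more than interrupt the paths through the deleted edge. It can close a distant collider, and it can turn a forbidden covariate into an admissible one. The moral graph and the fork graph used in [13] therefore change globally when edges are removed.

## 2 Contributions

Algorithms for adjustment usually fix the diagram and vary the covariates [12, 13, 15]. We fix the covariates and vary the diagram. The closest earlier work is by Akbari et al. [1], who seek a cheapest edge deletion that makes an effect identifiable by any formula. They prove that problem NP-complete and give exponential-time and heuristic algorithms. Väänänen et al. [14] search for single edges whose refinement makes an effect identifiable. We know of no earlier treatment of edge deletion for a prescribed adjustment.

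Section 3 fixes the terminology and Section 4 develops our criterion. Section 5 applies it to two problems, in both of which some edges may be *protected* from deletion.

*(1) Finding a cheapest repair.* We obtain the following classification, where $X$ is the exposure, $Z$ is the covariate set, and the parameter is the number of deleted edges.

| Instances | Complexity |
|---|---|
| All edges on proper causal paths are protected | One minimum cut |
| No mediator is an ancestor of $X\cup Z$ | One minimum cut |
| No mediator belongs to $Z$ | NP-hard, 2-approximable, fixed-parameter tractable |
| Unrestricted | W[1]-hard |

For a single exposure, the second row includes every set of pre-treatment covariates. The special case $Z=\emptyset$ is essentially the double cut problem, which Bernáth and Pap [2] reduce to a minimum cut. Our network extends that idea using the up and down moves of Shachter's Bayes-Ball algorithm [10]. We also show that the problem becomes W[2]-hard if the covariates may be chosen along with the repair.

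*(2) Listing all minimal repairs.* Costs are often hard to elicit, so a user may prefer a list, like the list of minimal adjustments in [13]. We achieve polynomial delay when the protected edges are exactly those on proper causal paths. With arbitrary protected edges this is impossible unless P = NP, even on instances whose cheapest repair is easy to find. It is then also NP-complete to decide whether a given edge occurs in some minimal repair.

## 3 Preliminaries

**Diagrams.** Throughout, $G=(V,E)$ is a directed acyclic graph (DAG) with $n$ vertices and $m$ edges. The sets $X,Y,Z\subseteq V$ are pairwise disjoint, and $T=X\cup Y\cup Z$. Every vertex is its own ancestor and descendant, and $An(T)$ is the set of ancestors of $T$. In constructions, $u\leftrightarrow v$ abbreviates $u\leftarrow h\rightarrow v$ with a new vertex $h\notin T$.

**Mediators.** A *proper causal path* is a directed path from $X$ to $Y$ that meets $X$ only in its first vertex. Its other vertices, including the last, are *mediators*, and its edges are *causal edges*. We write $M$ for the set of mediators of $G$. The causal edges are precisely the edges from $X\cup M$ to $M$. Deleting edges creates no new mediators.

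**The core.** The *core* of $G$ is the subgraph induced by $An(T)$, without the edges leaving $Z$ and without the edges from $X$ to $M$. Its components are taken regardless of edge directions.

**Adjustments.** The set $Z$ is an *adjustment* if $P(y\mid do(x))=\sum_zP(y\mid x,z)P(z)$ for every positive distribution that factorizes according to $G$. We use the complete criterion of Shpitser et al. [11] in the following form, which can be tested in time $O(n+m)$.

**Theorem 3.1** (Adjustment Criterion [5, 11, 15]). *$Z$ is an adjustment in $G$ if and only if*

- *(A) no mediator is an ancestor of $X\cup Z$, and*
- *(B) no component of the core meets both $X$ and $Y$.*

Indeed, by [15], $Z$ is an adjustment exactly when it contains no descendant of a mediator and $d$-separates $X$ from $Y$ after the edges from $X$ to $M$ are removed. By the pruning test for $d$-separation [5, Chapter 4], the second condition is (B). If both conditions hold, no mediator is an ancestor of $X$, because directed paths from it to $X$ and to $Y$ would connect these sets in the core.

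For the $X$-loop-free diagrams of [13], and in particular for $|X|=1$, condition (A) just says that $Z$ contains no forbidden vertex.

**Definition 3.2** (Repair). A set $F\subseteq E$ is a *repair* if $Z$ is an adjustment in $G-F$. It is *minimal* if no proper subset is a repair.

Supersets of repairs are repairs, since a model for a subdiagram is also a model for the diagram. Edges that are not protected are called *doubtful*.

## 4 A Local Criterion for Repairs

Conditions (A) and (B) refer to ancestor sets, which depend on the repair. We replace these sets by vertex labels. In this section we assume that $Z\cap M=\emptyset$.

**Definition 4.1** (Leveling). A *leveling* of $G$ is a map $\ell:V\to\{-1,0,1,2\}$ such that

$$\ell=-1\text{ on }X,\qquad \ell\geq1\text{ on }Y,\qquad \ell\in\{-1,2\}\text{ on }Z,\qquad \ell\neq1\text{ outside }M.$$

It *respects* an edge $u\to v$ if one of the following holds:

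1. $u\in Z$;
2. $u\in X$ and $\ell(v)\leq1$;
3. $\ell(v)$ lies between $0$ and $\ell(u)$, endpoints included.

We write $F(\ell)$ for the set of edges that $\ell$ does not respect.

Informally, level $-1$ is the side of the exposure and level $2$ is the side of the outcome. Level $1$ transmits the causal effect, and level $0$ influences nothing in $T$.

**Theorem 4.2** (Level Criterion). *Suppose that $Z\cap M=\emptyset$. A set $F\subseteq E$ is a repair if and only if $F(\ell)\subseteq F$ for some leveling $\ell$.*

The two directions are the next two lemmata.

**Lemma 4.3.** *If $F(\ell)\subseteq F$, then $F$ is a repair.*

*Proof.* All paths, mediators and ancestors in this proof refer to $G-F$. Every edge $u\to v$ of $G-F$ with $u\notin X\cup Z$ has two properties:

- (α) If $\ell(v)\neq0$, then $\ell(u)$ has the same sign and $|\ell(u)|\geq|\ell(v)|$.
- (β) If $\ell(u)\in\{0,1\}$, then $\ell(v)\in\{0,1\}$.

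Let $x\to v_1\to\dots\to v_k$ be a proper causal path. No $v_i$ lies in $X\cup Z$, so $1\geq\ell(v_1)\geq\dots\geq\ell(v_k)\geq1$. Thus every mediator has level 1. If a directed path led from a mediator to $X\cup Z$, its first vertex in $X\cup Z$ would have level 0 or 1 by (β). This is impossible, which proves (A).

Applying (α) along shortest directed paths to $T$ shows that all vertices of the core have nonzero level. The ends of a core edge $u\to v$ therefore have the same sign, except possibly when $u\in X$ and $\ell(v)=1$. In that case a shortest directed path from $v$ to $T$ stays at level 1 by (β), so it avoids $X$ and ends in $Y$. Then $v$ is a mediator and $u\to v$ is not a core edge. Hence the sign is constant on each component, which proves (B). □

For a repair $F$, define the *canonical leveling* $\ell_F$ from $G-F$ as follows. Vertices outside the core get level 0, and mediators get level 1. Every other vertex gets level 2 if its core component meets $Y$, and level $-1$ otherwise.

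**Lemma 4.4.** *For every repair $F$, the map $\ell_F$ is a leveling and $F(\ell_F)\subseteq F$. Equality holds if $F$ is minimal.*

*Proof.* We again work in $G-F$. The map is a leveling by (B) and $Z\cap M=\emptyset$. Each mediator is joined to $Y$ in the core by the remainder of its proper causal path.

Let $u\to v$ be an edge of $G-F$ outside the core. Then $\ell_F(v)=0$, or $u\in Z$, or $u\in X$ and $\ell_F(v)=1$. In each case the edge is respected.

The ends of a core edge $u\to v$ have the same sign, so the edge could only fail if $\ell_F(u)=1$ and $\ell_F(v)=2$. But if $u$ is a mediator, then by (A) the vertex $v$ is an ancestor of $Y$ and not of $X\cup Z$. So $v$ is a mediator too, and has level 1.

Finally, $F(\ell_F)$ is a repair by Lemma 4.3, which gives equality for minimal $F$. □

When (A) holds from the start, the mediators can be eliminated altogether.

**Lemma 4.5.** *Suppose that $G$ satisfies (A), and let $H$ be $G$ without the edges from $X$ to $M$. Then $H$ has no mediators, and $G$ and $H$ have the same minimal repairs.*

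*Proof.* Every proper causal path has lost its first edge in $H$. For any $F\subseteq E$, both $G-F$ and $H-F$ satisfy (A), so it suffices to show that their cores coincide. They have the same set $An(T)$, because they differ only in edges leaving $X$.

Consider an edge $x\to v$ of $G-F$ with $x\in X$ and $v\in M$. By (A), $v$ is not an ancestor of $X\cup Z$. In $G-F$ it is therefore either a mediator or outside $An(T)$. In both cases the edge is not in the core. □

## 5 Algorithmic Applications

### 5.1 Finding a Cheapest Repair

**Problem 5.1** (CHEAPEST-REPAIR).

**Input** A DAG $G$, sets $X,Y,Z$, and edge costs $\omega(e)\in\{1,2,\dots\}\cup\{\infty\}$, where $\infty$ marks the protected edges.

**Output** A repair of minimum finite cost, if one exists.

We will use a theorem of Kim et al. [8] on *bundled cuts*. The input is a digraph with vertices $s,t$ and a family of disjoint weighted arc sets, called bundles. The question is whether some $s$-$t$-cut is contained in a union of at most $k$ bundles of total weight at most $W$. Suppose that for any two arcs of the same bundle, a directed path leads from an endpoint of one to an endpoint of the other without using an arc of another bundle. Then the problem is fixed-parameter tractable in $k$.

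**Theorem 5.2** (Cheapest repairs by minimum cuts).

1. *If all causal edges are protected, or if $G$ satisfies (A), then CHEAPEST-REPAIR reduces in linear time to one minimum cut in a network with $O(n)$ nodes and $O(n+m)$ arcs.*
2. *If $Z\cap M=\emptyset$, one such cut gives a repair of at most twice the minimum cost. Moreover, deciding whether there is a repair with at most $k$ edges and cost at most $W$ is fixed-parameter tractable in $k$.*

*Proof.* Assume first that $Z\cap M=\emptyset$. The network has a source $s$, a sink $t$, and nodes $v_0,v_1,v_2$ for each $v\in V$. It has the following *rigid* arcs of infinite capacity:

- $v_0\to v_1\to v_2$ for all $v$, and $v_2\to v_1$ for $v\notin M$;
- $s\to x_0$ for $x\in X$, $\;y_1\to t$ for $y\in Y$, and $z_2\to z_0$ for $z\in Z$.

The cuts with no rigid arc leaving the source side correspond bijectively to the levelings: $v_i$ is on the source side exactly when $\ell(v)<i$.

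Each edge $e=(u\to v)$ with $u\notin Z$ contributes the following arcs, each of capacity $\omega(e)$.

| Case | Arcs |
|---|---|
| $u\notin X\cup M$ | $v_0\to u_0,\quad u_1\to v_1$ |
| $u\in X$, or $u\in M$ and $v\notin M$ | $v_0\to u_0,\quad u_2\to v_2$ |
| $u,v\in M$ | $v_0\to u_0,\quad u_1\to v_1,\quad u_2\to v_2$ |

The arc $v_0\to u_0$ is cut when $\ell(v)=-1<\ell(u)$. For $i\in\{1,2\}$, the arc $u_i\to v_i$ is cut when $\ell(u)<i\leq\ell(v)$. Since level 1 occurs only in $M$, in each row some arc is cut exactly when $e\in F(\ell)$.

The first arc of a row is never cut together with another one. So an edge of $F(\ell)$ is charged once, or possibly twice if it joins two mediators. The capacity of the cut thus lies between $\omega(F(\ell))$ and $2\omega(F(\ell))$. It equals $\omega(F(\ell))$ if the causal edges are protected. Theorem 4.2 now gives the approximation, and optimality when the causal edges are protected.

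If the causal edges are protected and $Z\cap M\neq\emptyset$, no repair of finite cost exists. If $G$ satisfies (A), we apply the construction to the graph $H$ of Lemma 4.5, which has no causal edges.

For the last claim, let the arcs of each doubtful edge $e$ form a bundle of weight $\omega(e)$. By Theorem 4.2, a set of doubtful edges is a repair exactly when its bundles contain an $s$-$t$-cut. Every arc in the bundle of $u\to v$ has an endpoint on the rigid path $v_0\to v_1\to v_2$, so the theorem of Kim et al. applies. □

The hypotheses cannot be dropped. The first reduction below is modeled on the linear 3-cut problem [6], and the second on the paired cuts of Marx and Razgon [9]. For the standard hard problems that we use, see [4, 7].

**Theorem 5.3** (Hardness when causal edges are doubtful). *Deciding whether there is a repair with at most $k$ edges is*

1. *NP-complete, even if $Z$ is a single vertex without children;*
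2. *W[1]-hard with parameter $k$ if $Z$ may contain mediators.*

*Both statements hold with $X=\{x\}$, $Y=\{y\}$ and no protected edges.*

*Proof.* We may use protected edges in the reductions. To eliminate them, replace each by $k+1$ parallel directed paths of length two, at least one of which survives any $k$ deletions. Conditions (A) and (B) are unaffected by subdividing an edge, duplicating the subdividing vertex, or attaching a new vertex of degree one.

(1) Membership in NP follows from Theorem 3.1. We reduce from VERTEX COVER on graphs with a given partition into three nonempty independent sets $U_0,U_1,U_2$. This case is NP-hard: subdividing every edge of a graph twice yields such a partition and raises the cover number by the original number of edges.

For each vertex $v$, create a doubtful edge $v^-\to v^+$. Let $Z=\{z\}$, and add the following protected edges:

- $p\to x$ and $y\leftarrow q\to z$;
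- $p\to v^-$ for $v\in U_0$;
- $x\to v^-$ and $v^+\to y$ for $v\in U_1$;
- $v^+\to z$ for $v\in U_2$;
- $u^+\to v^-$ for each edge $uv$ with $u\in U_i$, $v\in U_j$ and $i<j$.

Suppose that the doubtful edges of two adjacent vertices $u\in U_i$ and $v\in U_j$ both survive. For $(i,j)=(0,1)$, the core contains a path $x\leftarrow p\to\dots\to y$. For $(0,2)$, it contains a path $x\leftarrow p\to\dots\to z\leftarrow q\to y$. For $(1,2)$, the mediator $u^+$ is an ancestor of $z$. So every repair gives a vertex cover.

Conversely, take a vertex cover. Set $\ell(p)=\ell(x)=-1$, $\ell(y)=1$ and $\ell(q)=\ell(z)=2$. For $v$ in the cover, set $\ell(v^-)=0$ and $\ell(v^+)=2$. For any other $v\in U_i$, set $\ell(v^-)=\ell(v^+)=i$. This leveling respects all edges except the doubtful edges of the cover, which therefore form a repair.

(2) We reduce from CLIQUE. Take a graph on $\{1,\dots,\nu\}$ without isolated vertices and a desired clique size $d$. For each *cell* $(i,j)\in\{1,\dots,d\}^2$, call $g=(i,j,a,b)$ an *entry* if $i=j$ and $a=b$, or if $i\neq j$ and $a,b$ are adjacent.

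Create a doubtful edge $p_g\to q_g$ for each entry. Let $Z$ consist of all $q_g$ and of new vertices $r_{i,a}$ and $c_{j,b}$, where $1\leq i,j\leq d$ and $0\leq a,b\leq\nu$. All remaining edges are protected.

*Rows.* Add $x\to r_{i,0}$ and $r_{i,\nu}\to y$. For each $(i,j,a)$, join the entries $g_1,\dots,g_h$ of the form $(i,j,a,\cdot)$ into a chain

$$r_{i,a-1}\to p_{g_1}\to q_{g_1}\to p_{g_2}\to\dots\to q_{g_h}\to r_{i,a}.$$

*Columns.* Add $x\leftrightarrow c_{j,0}$ and $c_{j,\nu}\leftrightarrow y$. For each $(i,j,b)$, join the entries of the form $(i,j,\cdot,b)$ into a chain

$$c_{j,b-1}\leftrightarrow p_{g_1}\to q_{g_1}\leftrightarrow p_{g_2}\to\dots\to q_{g_h}\leftrightarrow c_{j,b}.$$

The graph is acyclic, since the rows are acyclic and the columns add only sources and sinks. Put $k=d^2$.

The row chains of one cell concatenate to a causal path through $Z$. A repair of size at most $k$ therefore deletes exactly one entry $(i,j,a_{ij},b_{ij})$ in each cell. If $a_{ij}\neq a_{ij'}$, each step of row $i$ retains an intact chain, and (A) fails. If $b_{ij}\neq b_{i'j}$, each step of column $j$ retains an intact chain. These chains lie in the core, so (B) fails. Hence $a_{ij}=a_i$ and $b_{ij}=b_j$. The diagonal cells give $a_i=b_i$, and the other cells show that $a_1,\dots,a_d$ form a clique.

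Conversely, given a clique $a_1,\dots,a_d$, delete the entries $(i,j,a_i,a_j)$. Every row is severed, so there are no mediators and (A) holds. Once the edges leaving $Z$ are removed, only the columns and the dead ends $x\to r_{i,0}$ remain. Distinct columns meet only in $x$ and $y$, and every column is severed, so (B) holds. □

### 5.2 Enumerating Minimal Repairs

**Problem 5.4** (LIST-MINIMAL-REPAIRS).

**Input** A DAG $G$, sets $X,Y,Z$, and a set of protected edges.

**Output** All minimal repairs that contain no protected edge.

Listing the cuts of our network does not solve this problem efficiently, because exponentially many cuts can describe the same repair. Instead we move directly from one repair to another, following the proximity search method of Conte and Uno [3]. The work lies in finding a few moves that suffice to reach every repair.

**Theorem 5.5** (Listing minimal repairs with polynomial delay). *LIST-MINIMAL-REPAIRS can be solved with delay $O(nm(n+m))$ if the protected edges are exactly the causal edges. The same holds if $G$ satisfies (A) and no edge is protected.*

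*Proof.* The second case reduces to the first by Lemma 4.5. In the first case we may assume $Z\cap M=\emptyset$, since otherwise the list is empty. Call the repairs to be listed *solutions*.

In this proof we consider only levelings with level 1 on all of $M$. These respect all causal edges, and the canonical leveling of every solution is of this kind. Given such a leveling $\ell$, we obtain a solution $\mathrm{shrink}(\ell)\subseteq F(\ell)$ by scanning $F(\ell)$ once and dropping each edge whose omission leaves a repair. This takes time $O(m(n+m))$.

*The algorithm.* Let $\ell^0$ have level 1 on $M$, level 2 on $Y\setminus M$, and level $-1$ elsewhere. The *neighbors* of a solution $F$ are obtained by changing $\ell_F$ in one of two ways and applying shrink:

- raise$(w)$, for $w\notin X\cup M$: move $w$ and all vertices of level 0 to level 2;
- clear$(w)$, for $w\notin T\cup M$: move $w$ to level 0.

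Run a breadth-first search from $\mathrm{shrink}(\ell^0)$, keep the solutions found in a trie, and output each when it leaves the queue. Each solution has at most $2n$ neighbors, which gives the claimed delay.

It remains to show that every solution $F^*$ is reached. Let $L,N,R$ be the vertex sets of levels $-1,0,2$ in $\ell_{F^*}$. For a set $S$ with $Y\setminus M\subseteq S\subseteq R$, let $P(S)$ consist of

- the causal edges and the edges leaving $Z$,
- the edges with both ends in $L$, and
- the edges from $S$ to $S\cup M$.

By Lemma 4.4, $E\setminus F^*$ is the union of $P(R)$ and the edges entering $N$. We reach solutions that avoid growing parts of this set.

*Step 1: ordering $R$.* Call $S$ *safe* if no leveling that respects $P(S)$ gives level $-1$ to a vertex of $S$. The set $Y\setminus M$ is safe. We claim that every safe $S\neq R$ has a safe extension $S\cup\{w\}$ with $w\in R\setminus S$. Recall that $R\cup M$ is the union of the components meeting $Y$ in the core of $G-F^*$.

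Suppose first that some $u\in S\setminus T$ has no child in $S\cup M$. Since $u$ lies in that core and not in $T$, it has a child $w$ in its component, and then $w\in R\setminus S$. In a leveling that respects $P(S\cup\{w\})$, level $-1$ at $w$ would force level $-1$ at $u$. So the extension is safe.

Otherwise every $u\in S\setminus T$ has a child in $S\cup M$. By (α) and induction against the topological order, a leveling that respects $P(S)$ is nonzero on $S$. Since $S$ is safe and disjoint from $M$, that leveling equals 2 on $S$. As $Y\subseteq S\cup M$, some core edge joins $S\cup M$ to a vertex $w\in R\setminus S$. Its tail is not in $Z$. Nor is its tail in $M$, because $\ell_{F^*}$ respects it. So the edge belongs to $P(S\cup\{w\})$, and in either direction it excludes level $-1$ at $w$. This proves the claim.

*Step 2: avoiding $P(R)$.* The leveling $\ell^0$ respects $P(Y\setminus M)$, so the first solution avoids this set. Suppose that we have reached a solution $F$ avoiding $P(S)$ for some safe $S\neq R$, and choose $w$ as in Step 1.

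Each vertex of $L\setminus T$ has a child in $L$, and $F$ contains no edge inside $L$. Hence $\ell_F$ is nonzero on $L$, and raise$(w)$ changes no level in $L$. By safety, $\ell_F$ takes only the values 0 and 2 on $S$, so raise$(w)$ puts all of $S\cup\{w\}$ at level 2. The resulting leveling respects $P(S\cup\{w\})$, and the corresponding neighbor avoids this set. By induction we reach a solution avoiding $P(R)$.

*Step 3: the edges entering $N$.* List $N$ in topological order as $w_1,\dots,w_r$. Let $P_j$ be $P(R)$ together with the edges entering $w_1,\dots,w_j$. No edge of $P_{j-1}$ leaves $w_j$. So if a solution avoids $P_{j-1}$, then clear$(w_j)$ produces a leveling that respects $P_j$, and hence a neighbor avoiding $P_j$.

We finally reach a solution $F$ that avoids $P_r=E\setminus F^*$. Then $F\subseteq F^*$, and minimality gives $F=F^*$. □

Protecting additional edges does not make a cheapest repair harder to find, but it does make listing harder. An algorithm is *output-polynomial* if its total running time is polynomial in the combined size of its input and output.

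**Theorem 5.6** (Hardness with additional protected edges). *Unless P = NP, LIST-MINIMAL-REPAIRS has no output-polynomial algorithm. Deciding whether a given edge belongs to some repair on the list is NP-complete. Both statements hold even if the only causal edge is a protected edge $x\to y$ and $Z$ consists of two non-descendants of $x$.*

*Proof.* We reduce from MONOTONE SAT. Let a formula have $p\geq1$ clauses with only positive literals and $q\geq1$ clauses with only negative literals. Create a vertex $t_i$ for each variable, and vertices $a_0,\dots,a_p$ and $b_0,\dots,b_q$.

For each occurrence of variable $i$ in the $j$th positive clause, create a vertex $o$ with protected edges $a_{j-1}\to o\leftarrow t_i$ and a doubtful edge $o\to a_j$. Treat the negative clauses in the same way, using the vertices $b_j$. Call the doubtful edges of one clause a *layer*. Add the protected edges

$$a_0\to x,\qquad b_0\to y,\qquad x\to y,\qquad h\to a_p,$$

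and the doubtful edge $e=(h\to b_q)$. Let $Z=\{a_p,b_q\}$. Condition (A) holds, since the only mediator is the sink $y$.

Let $F$ be a set of doubtful edges. If $F$ contains a layer of a positive clause, the core component of $x$ in $G-F$ is $\{x,a_0\}$. If it contains a layer of a negative clause, the component of $y$ is $\{y,b_0\}$. In both cases $F$ is a repair.

Suppose that $F$ contains no layer. Then all $a_j$ are connected to $x$ in the core, and all $b_j$ to $y$. An occurrence vertex lies in the core exactly when its doubtful edge survives. Thus $F$ is a repair if and only if $e\in F$ and no variable has surviving occurrences of both signs. Such an $F$ exists exactly when one can choose a literal from every clause without contradiction, that is, when the formula is satisfiable.

For an unsatisfiable formula, the list therefore consists of exactly the $p+q$ layers. For a satisfiable formula, some repair on the list contains no layer and hence contains $e$. This proves NP-hardness of the second problem. It lies in NP because minimality can be checked edge by edge.

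Finally, run an output-polynomial algorithm for the time it is allowed when the output is the list of layers. The formula is unsatisfiable exactly when the algorithm halts within this time with that output. □

### 5.3 Choosing the Covariates as Well

If some covariates are latent and no observed set is an adjustment, we may ask for the fewest deletions after which one exists. This is hard even when Theorem 5.2(1) applies to every candidate set.

**Theorem 5.7.** *Deciding whether deleting at most $k$ doubtful edges can make some set of observed covariates an adjustment is NP-hard and W[2]-hard. This holds even if the only causal edge is a protected edge $x\to y$ and no covariate is a descendant of $x$.*

*Proof.* We reduce from HITTING SET. For each element $i$, create a doubtful edge $w_i\to y$. For each set $\{i_1,\dots,i_r\}$, create new observed vertices $o_1,\dots,o_r$, a protected chain

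$$x\leftrightarrow o_1\leftrightarrow\dots\leftrightarrow o_r\leftrightarrow y,$$

and protected edges $o_j\to w_{i_j}$. Add the protected edge $x\to y$. All other covariates are latent.

Let $I$ be the set of elements whose edges are deleted. Suppose that $I$ misses some set, and let $Z$ be any set of observed covariates. If $Z$ contains every $o_j$ of the corresponding chain, the chain is open. Otherwise we follow the chain to its first $o_j\notin Z$ and continue along $o_j\to w_{i_j}\to y$, which gives an open back-door path. So no adjustment exists.

If $I$ hits every set, let $Z$ consist of the vertices $o_j$ with $i_j\notin I$, taken over all chains. The other observed covariates are not ancestors of $T$, so every chain is broken in the core. No edge $o_j\to w_{i_j}$ belongs to the core either. Hence (A) and (B) hold. □

## 6 Conclusion

We asked which edges must be absent for a given covariate adjustment to be valid. The answer cannot be read off the biasing paths, but when no covariate in $Z$ is a mediator, it is described by a four-valued labeling of the vertices. If exactly the causal edges are protected, a cheapest repair and the list of all minimal repairs can both be computed efficiently for every acyclic diagram. Protecting fewer edges makes the first task hard in general, and protecting more makes the second hard.

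Three questions remain open. We do not know whether the union of all minimal repairs can be found in polynomial time in the setting of Theorem 5.5. We have not settled the listing problem when (A) fails and no edge is protected. Finally, our listing algorithm stores its output, and a version using polynomial space would be desirable.
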